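# Markov Bases and the Regularity of Hierarchical Log-linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed marginals of a contingency table form a simplicial complex. We show that if row $j\ge 1$ of the Betti diagram of its Stanley–Reisner ring is non-zero, then every Markov basis contains a move that displaces at least $2^j$ individuals. This holds for every hierarchical model whose variables have at least two categories each and occur in some fixed marginal, and the bound is attained for every $j$. Petrović and Stokes conjectured that a move of degree exactly $2^j$ is needed. We prove this exact form for $j\le 3$ and for the first two non-zero rows. We deduce it for all rows when no fixed marginal involves more than four variables. The exact form remains open in general.

**Keywords:** Contingency tables; Data swapping; Hierarchical log-linear models; Markov bases; Regularity; Stanley–Reisner rings.

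## 1 Introduction

An agency that has published some marginals of a table of counts can protect its respondents by moving individuals between cells, provided that the published totals do not change (Dalenius and Reiss, 1982). The same moves drive the Markov chains of Diaconis and Sturmfels (1998) for exact conditional inference. Both applications need a *Markov basis*, that is, a set of moves connecting any two tables with the same marginals. The *degree* of a move is the number of individuals it displaces. One would like to read the required degree from the pattern of the fixed marginals.

Dobra (2003) proved that degree two is enough for decomposable models, and Geiger, Meek and Sturmfels (2006) proved a converse. Beyond this case, the known lower bounds mostly come from particular configurations. Develin and Sullivant (2003) used graph minors to study binary tables with two-way marginals. De Loera and Onn (2006) obtained moves of arbitrarily high degree for three-way tables by increasing the numbers of categories. Kahle (2010) showed that every non-zero move has degree at least $2^{s-1}$, where $s$ is the smallest number of variables whose marginal is not fixed. For a graphical model that is not saturated, $s=2$, however complicated the graph is.

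A general principle was proposed by Petrović and Stokes (2013). The fixed marginals form a simplicial complex $\Delta$. They conjectured that every non-zero row $j$ in the Betti diagram of the Stanley–Reisner ring of $\Delta$ is reflected by a minimal Markov move of degree $2^j$, and they proved this for special classes of complexes. The index of the last non-zero row is the *regularity* of $\Delta$. It is at most one exactly when the model is decomposable (Fröberg, 1990), and it is unbounded even among graphical models. The conjecture thus predicts that the required degree is at least exponential in a topological measure of non-decomposability.

We prove this lower bound for every complex. Assume that each variable has at least two categories and occurs in a fixed marginal. Theorem 1 shows that a non-zero row $j$ forces a move that alters at least $2^{j+1}$ cells, and so has degree at least $2^j$. More precisely, there is a table with a marginal count of one that the fixed marginals do not determine, but that no sequence of smaller moves can change. Theorem 2 gives degree exactly $2^j$ for certain rows. We do not obtain the exact degree for all rows.

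The usual way to find large moves is to hold some variables constant and force others to be equal, until the boundary of a simplex remains. We give an example showing that this method cannot prove Theorem 1. Our construction instead restricts a variable inside two slices of the table and leaves it free elsewhere. The free slices must compensate for whatever happens in the restricted ones, and each such compensation doubles the lower bound.

Section 2 contains notation and recalls the usual method. In Section 3 we study pairs of complexes and prove the two theorems. Section 4 gives the example, and Section 5 describes what remains open.

## 2 Moves and Betti Diagrams

Let $V$ be a finite set of variables, where $v\in V$ has categories $0,1,\ldots,I_v-1$ and $I_v\ge2$. An *array* assigns an integer to each cell, and a *table* is a non-negative array. For $\sigma\subset V$, the marginal $f_\sigma$ is obtained by summing $f$ over the variables outside $\sigma$. For a set $Q$ of cells, $f(Q)$ is the sum of the entries in $Q$.

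A *complex* on a finite set $R$ is a family $K$ of subsets of $R$, called faces, that is closed under taking subsets. We distinguish the *void* complex, which has no faces, from $\{\emptyset\}$. An element $v\in R$ is a *vertex* of $K$ if $\{v\}\in K$. For any $v\in R$ we define two complexes on $R\setminus\{v\}$:

$$K-v=\{\tau\in K: v\notin\tau\},\qquad \operatorname{lk}_vK=\{\tau: v\notin\tau,\ \tau\cup\{v\}\in K\}.$$

A hierarchical model is given by a complex $\Delta$ on $V$ in which every variable is a vertex.

**Definition 1.** *A move is an array $f$ with $f_\sigma=0$ for all $\sigma\in\Delta$. Its degree is the sum of its positive entries. The fiber of a table $n$ consists of the tables that differ from $n$ by a move. A Markov basis is a set of moves, closed under change of sign, that connects any two tables in any fiber without leaving that fiber.*

The entries of a move sum to zero. Hence a move with at least $2d$ non-zero entries has degree at least $d$.

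Homology is taken over a fixed, arbitrary field. We use augmented chains, so the empty face has dimension $-1$. Let $\Delta_W$ be the subcomplex induced on $W\subset V$. The formula of Hochster (1977) gives the Betti numbers of the Stanley–Reisner ring as

$$\beta_{i,i+j}=\sum_{|W|=i+j}\dim\widetilde H_{j-1}(\Delta_W).$$

We can therefore work with the following definition.

**Definition 2.** *Row $j$ of $\Delta$ is non-zero if $\widetilde H_{j-1}(\Delta_W)\neq0$ for some $W\subset V$. The largest such $j$ is the regularity $\operatorname{reg}\Delta$.*

For a complex $K$ on $R$, let $\Lambda(K)$ be the group of integer arrays on $\{0,1\}^R$ whose marginals on all faces of $K$ vanish. Once a variable $v$ has been chosen, $f^0$ and $f^1$ denote the slices of $f$ at $x_v=0$ and $x_v=1$. We also put

$$w_K(f)=\min\{|\operatorname{supp} g|: g\in f+\Lambda(K)\}.$$

This is the number of cells needed to reproduce the $K$-marginals of $f$. It cannot increase when $K$ is replaced by a subcomplex.

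**Lemma 1.** *Let $K$ and $L$ be complexes on $R$, and let $v\in R$.*

*(a) $\Lambda(K\cup L)=\Lambda(K)\cap\Lambda(L)$ and $\Lambda(K\cap L)=\Lambda(K)+\Lambda(L)$.*

*(b) $f\in\Lambda(K)$ if and only if $f^1\in\Lambda(\operatorname{lk}_vK)$ and $f^0+f^1\in\Lambda(K-v)$. In that case $f^0\in\Lambda(\operatorname{lk}_vK)$ as well.*

*(c) $w_K(f)\ge w_{K-v}(f^0+f^1)$ and $w_K(f)\ge w_{\operatorname{lk}_vK}(f^0)+w_{\operatorname{lk}_vK}(f^1)$.*

*Proof.* Let $\hat f(\sigma)$ be the sum of $f(x)$ over the cells with $x_u=1$ for all $u\in\sigma$. The map $f\mapsto\hat f$ is triangular with unit diagonal, so it is invertible over the integers. By inclusion and exclusion, $f\in\Lambda(K)$ if and only if $\hat f$ vanishes on $K$. This gives (a).

For $v\notin\sigma$ we have $\hat f(\sigma\cup\{v\})=\widehat{f^1}(\sigma)$ and $\hat f(\sigma)=\widehat{f^0}(\sigma)+\widehat{f^1}(\sigma)$. Together with $\operatorname{lk}_vK\subset K-v$, this gives (b).

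For (c), take $g\in f+\Lambda(K)$ and apply (b) to $g-f$. Then use

$$|\operatorname{supp}g|=|\operatorname{supp}g^0|+|\operatorname{supp}g^1|\ge|\operatorname{supp}(g^0+g^1)|.\qquad\blacksquare$$

We next recall how moves of known degree are found. For $\sigma\subset V$, write $\chi_\sigma(x)=(-1)^{\sum_{v\in\sigma}x_v}$ for the corresponding character of $\mathbb F_2^V$.

**Proposition 1.** *Let $X\subset\mathbb F_2^V$ be a subspace defined by equations $\chi_\sigma=1$ with $\sigma\in\Delta$. Suppose that exactly one character $\chi$ of $X$ is not the restriction of any $\chi_\sigma$ with $\sigma\in\Delta$. Then every Markov basis contains a move of degree $|X|/2$.*

*Proof.* Let $n$ be the indicator of $\{x\in X:\chi(x)=1\}$. The zero entries of its marginals force every table in its fiber to be supported on $X$. An array supported on $X$ is a move exactly when it is orthogonal to all $\chi_\sigma$ with $\sigma\in\Delta$, that is, when it is a multiple of $\chi$. The fiber therefore consists of the two tables $n$ and $n-\chi$. ■

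A *minor* of $\Delta$ is specified by disjoint non-empty classes $V_1,\ldots,V_m\subset V$, each inducing a connected subcomplex. Its faces are the sets $J\subset\{1,\ldots,m\}$ such that some face of $\Delta$ meets every $V_i$ with $i\in J$. A minor of a minor is again a minor.

A minor is a *hollow simplex* if its faces are exactly the proper subsets of $\{1,\ldots,m\}$. In that case Proposition 1 applies to the space of vectors that are constant on each class and zero outside the classes. It yields a move of degree $2^{m-1}$. This is the method of Develin and Sullivant (2003), stated for complexes.

## 3 Pairs of Complexes

A *pair* $(K,L)$ on $R$ consists of complexes $L\subset K$ on $R$. If $y$ is a vertex of a complex $\Gamma$, the star of $y$ is acyclic, and the faces outside it are those of $\Gamma-y$ that are not in $\operatorname{lk}_y\Gamma$. Thus

$$\widetilde H_p(\Gamma)\cong H_p(\Gamma-y,\operatorname{lk}_y\Gamma).\tag{1}$$

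Given a pair $(K,L)$ and $v\in R$, we use the notation

$$A=L-v,\qquad B=\operatorname{lk}_vK,\qquad C=\operatorname{lk}_vL.\tag{2}$$

Note that $C\subset A\cap B$.

**Definition 3.** *The deletion, the contraction and the reduced link of $(K,L)$ at $v$ are, respectively, the following pairs on $R\setminus\{v\}$:*

$$(K-v,\ A),\qquad (K-v,\ A\cup B),\qquad (A\cap B,\ C).$$

The next lemma expresses the matching of $\tau$ with $\tau\cup\{v\}$ that is familiar from discrete Morse theory (Jonsson, 2008). We write $v*z$ for the cone with apex $v$ over a chain $z$.

**Lemma 2.** *The map $z\mapsto v*z$ induces a linear map $H_{p-1}(A\cap B,C)\to H_p(K,L)$. Erasing the faces that contain $v$ or belong to $B$ induces a linear map*

$$\pi:H_p(K,L)\to H_p(K-v,A\cup B).$$

*Every class in the kernel of $\pi$ has the form $[v*z]$ for a relative cycle $z$ of $(A\cap B,C)$.*

*Proof.* The first assertion follows from $\partial(v*z)=z-v*\partial z$ and $A\subset L$.

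Erasing is a surjective chain map whose kernel is spanned by the faces of the star of $v$ in $K$ that are not in $L$. A class in the kernel of $\pi$ is therefore represented by $z_0+v*z_1$, where $z_0$ and $z_1$ are chains of $B$. Subtracting $\partial(v*z_0)$ gives a representative $v*z$ with $z$ a chain of $B$. Its boundary $z-v*\partial z$ lies in $L$. Hence $z$ lies in $A$ and $\partial z$ lies in $C$. ■

### 3.1 A Lower Bound for Every Hierarchical Model

For a pair $(K,L)$ and a sign $\varepsilon=\pm1$, let

$$M_\varepsilon(K,L)=\{(f,g): f,g\in\Lambda(L),\ f+\varepsilon g\in\Lambda(K)\}.$$

By Lemma 1(b), for the pair in Eq. 1 the elements of $M_+$ are exactly the pairs of slices of binary moves for $\Gamma$. We need both signs because passing to a reduced link reverses the sign.

**Definition 4.** *A barrier of order $t$ for $(K,L)$ consists of sets of cells $F,G\subset\{0,1\}^R$ and a subcube $Q\subset F$, obtained by fixing some of the coordinates, with the three properties below. Call $(f,g)$ supported if $f$ vanishes outside $F$ and $g$ vanishes outside $G$.*

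*(B1) For either sign $\varepsilon$, if $(f,g)\in M_\varepsilon(K,L)$, $f\ge0$ outside $F$ and $g\ge0$ outside $G$, then $(f,g)$ is supported.*

*(B2) If $(f,g)\in M_+(K,L)$ is supported and $f(Q)\ne0$, then $w_K(f)\ge2^t$.*

*(B3) There is a supported $(f,g)\in M_+(K,L)$ such that the restriction of $f$ to $Q$ is the indicator of one cell.*

The first property will confine a fiber to the chosen cells. The second says that changing the count in $Q$ is expensive, and the third says that it is possible.

**Proposition 2.** *If $L$ is void and $K$ is not, then $(K,L)$ has a barrier of order $0$.*

*Proof.* Take $F=G=Q=\{0,1\}^R$, so that (B1) is trivial. Since $\emptyset\in K$, every array in $f+\Lambda(K)$ has total $f(Q)$, which gives (B2). For (B3), let $f$ be the indicator of a cell and let $g=-f$. ■

**Proposition 3.** *Let $v$ be a vertex of $L$. If the deletion or the contraction of $(K,L)$ at $v$ has a barrier of order $t$, then so does $(K,L)$.*

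*Proof.* Let $(F',G',Q')$ be the given barrier. We write the coordinate $x_v$ first. Since $v$ is a vertex of $L$, each slice of an element of $\Lambda(L)$ has total zero. In particular, a non-negative slice vanishes.

(i) For the deletion, take

$$F=\{0\}\times F',\qquad G=\{0\}\times G',\qquad Q=\{0\}\times Q'.$$

The hypothesis of (B1) forces $f^1=g^1=0$. When these slices vanish, Lemma 1(b) gives

$$(f,g)\in M_\varepsilon(K,L)\iff(f^0,g^0)\in M_\varepsilon(K-v,A).$$

Thus (B1) and (B3) carry over. So does (B2), because $w_K(f)\ge w_{K-v}(f^0)$ by Lemma 1(c).

(ii) For the contraction, take

$$F=\{1\}\times F',\qquad G=\{0\}\times G',\qquad Q=\{1\}\times Q'.$$

The hypothesis of (B1) forces $f^0=g^1=0$. When these slices vanish, $f,g\in\Lambda(L)$ is equivalent to $f^1,g^0\in\Lambda(A)$. Also, $f+\varepsilon g\in\Lambda(K)$ is equivalent to $f^1,g^0\in\Lambda(B)$ together with $f^1+\varepsilon g^0\in\Lambda(K-v)$. Hence

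$$(f,g)\in M_\varepsilon(K,L)\iff(f^1,g^0)\in M_\varepsilon(K-v,A\cup B).$$

Again (B1) and (B3) carry over, and (B2) follows from $w_K(f)\ge w_{K-v}(f^1)$. ■

The next proposition is the doubling step.

**Proposition 4.** *Let $v\in R$. If the reduced link $(A\cap B,C)$ has a barrier of order $t$, then $(K,L)$ has a barrier of order $t+1$.*

*Proof.* Let $(F',G',Q')$ be the given barrier, and let $E=\{0,1\}^{R\setminus\{v\}}$. Take

$$F=(\{1\}\times F')\cup(\{0\}\times E),\qquad G=(\{0\}\times G')\cup(\{1\}\times E),\qquad Q=\{1\}\times Q'.$$

Only the slices $f^1$ and $g^0$ are restricted.

Let $(f,g)\in M_\varepsilon(K,L)$. By Lemma 1(b), all four slices lie in $\Lambda(C)$, and

$$f^0+f^1\in\Lambda(A),\qquad f^0+\varepsilon g^0\in\Lambda(B).\tag{3}$$

Subtracting gives $f^1-\varepsilon g^0\in\Lambda(A\cap B)$. Therefore

$$(f^1,g^0)\in M_{-\varepsilon}(A\cap B,C),\tag{4}$$

and (B1) follows from (B1) for the reduced link.

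Now let $(f,g)\in M_+(K,L)$ be supported, with $f(Q)\neq0$. By Eq. 4, property (B2) of the reduced link applies to $(f^1,-g^0)$. It gives $w_{A\cap B}(f^1)\ge2^t$. By Eq. 3, $f^0$ and $-f^1$ are congruent modulo $\Lambda(A\cap B)$, so $w_{A\cap B}(f^0)\ge2^t$ too. Lemma 1(c) now yields

$$w_K(f)\ge w_B(f^0)+w_B(f^1)\ge w_{A\cap B}(f^0)+w_{A\cap B}(f^1)\ge2^{t+1}.$$

This proves (B2).

Finally, let $(f',g')$ satisfy (B3) for the reduced link. By Lemma 1(a) we can write $f'+g'=a+b$ with $a\in\Lambda(A)$ and $b\in\Lambda(B)$. Define

$$f^1=f',\qquad f^0=a-f',\qquad g^1=b-f',\qquad g^0=-g'.$$

Then $f^1,g^1\in\Lambda(C)$, $f^0+f^1=a$ and $g^0+g^1=-a$. Hence $f,g\in\Lambda(L)$. The slices of $f+g$ at $1$ and $0$ are $b$ and $-b$, so $f+g\in\Lambda(K)$. The pair $(f,g)$ is supported, and $f$ agrees with $f'$ on $Q$. This proves (B3). ■

It remains to show that homology supplies a suitable sequence of reductions. Some care is needed, because Proposition 3 applies only at vertices of $L$.

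Suppose that $L$ is not void. Call a non-empty face *anchored* if its connected component in $K$ contains a vertex of $L$. Every relative cycle splits as $z=z^\circ+z^\bullet$, where $z^\circ$ collects the anchored faces. Both parts are relative cycles, since $\emptyset\in L$. A homology class is *anchored* if it has a representative consisting of anchored faces.

**Proposition 5.** *Let $(K,L)$ be a pair with $L$ not void. Suppose either that $p=0$ and $H_0(K,L)\ne0$, or that $p\ge1$ and $H_p(K,L)$ contains a non-zero anchored class. Then $(K,L)$ has a barrier of order $p+1$.*

*Proof.* If $p=0$, then $K$ has a vertex $v$ that is not a vertex of $L$. For this $v$, the complex $C$ is void and $A\cap B$ is not. Propositions 2 and 4 give a barrier of order $1$.

For $p\ge1$ we use induction on $|R|$, for all $p$ simultaneously. Let $\alpha$ be a non-zero anchored class, so that $L$ has a vertex. If $L$ has an edge, choose one and call it $\{u,v\}$. Otherwise let $v$ be any vertex of $L$. None of the complexes in Eq. 2 is void. We distinguish two cases.

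(i) Suppose $\pi(\alpha)\neq0$. Let $x\ne v$ be a vertex joined to a vertex of $L$ by a path in $K$. Either the path avoids $v$ and ends in $A$, or it reaches a vertex of $B$ before it first meets $v$. Thus $\pi(\alpha)$ is anchored in the contraction. The induction hypothesis and Proposition 3 give the result.

(ii) Suppose $\pi(\alpha)=0$. By Lemma 2, $\alpha=[v*z]$ with $[z]\neq0$ in $H_{p-1}(A\cap B,C)$. Split $z=z^\circ+z^\bullet$ with respect to the pair $(A\cap B,C)$. If $p=1$, or if $[z^\circ]\neq0$, then the reduced link has a barrier of order $p$, and Proposition 4 applies.

Otherwise $p\ge2$ and $\alpha=[v*z^\bullet]$. The chain $z^\bullet$ is non-zero, has positive dimension and lies in $L$. Hence $L$ has an edge, and $u$ is defined. Since $u$ is a vertex of $C$, no face of $z^\bullet$ contains $u$. It follows that $v*z^\bullet$ is a relative cycle of $(K-u,L-u)$. Its class there is non-zero, because inclusion maps it to $\alpha$. It is anchored, because all its faces contain $v$. The induction hypothesis and Proposition 3, applied to the deletion at $u$, complete the proof. ■

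We can now prove the main theorem.

**Theorem 1.** *Let $\Delta$ be a hierarchical model in which every variable has at least two categories, and suppose that row $j\ge1$ of $\Delta$ is non-zero over some field. Then there are a table $n$ and a marginal cell whose count in $n$ is one, with the following properties.*

*(a) Some table in the fiber of $n$ has count zero in this marginal cell.*

*(b) Any two tables in the fiber with different counts in this marginal cell differ in at least $2^{j+1}$ cells.*

*Hence every Markov basis contains a move of degree at least $2^j$. In particular, if $V\notin\Delta$, it contains a move of degree at least $2^{\operatorname{reg}\Delta}$.*

*Proof.* Choose a minimal $W$ with $\widetilde H_{j-1}(\Delta_W)\ne0$, and choose $y\in W$. Put $K=\Delta_W-y$ and $L=\operatorname{lk}_y\Delta_W$. By Eq. 1, $H_{j-1}(K,L)\neq0$. If $j\ge2$, then $\Delta_W$ is connected by minimality, so every class is anchored. Proposition 5 gives a barrier $(F,G,Q)$ of order $j$.

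Let $\Omega$ be the set of cells that are zero outside $W$ and whose restriction to $W$ lies in

$$(\{1\}\times F)\cup(\{0\}\times G),$$

where $x_y$ is written first. Let $Q^*$ be the set of all cells satisfying $x_y=1$ and the equations defining $Q$. The sum over $Q^*$ is an entry of a marginal table.

Consider a move $h$ that is non-negative outside $\Omega$. Its one-way marginals vanish. Hence $h$ is zero on every cell with a coordinate greater than one, or with a non-zero coordinate outside $W$. Its slices $f$ and $g$ at $x_y=1$ and $x_y=0$ then form an element of $M_+(K,L)$. By (B1),

$$h\ge0\text{ outside }\Omega\quad\Longrightarrow\quad\operatorname{supp}h\subset\Omega.\tag{5}$$

Since $f+g\in\Lambda(K)$, we have $w_K(g)=w_K(f)$. By (B2),

$$\operatorname{supp}h\subset\Omega,\quad h(Q^*)\ne0\quad\Longrightarrow\quad|\operatorname{supp}h|\ge w_K(f)+w_K(g)\ge2^{j+1}.\tag{6}$$

By (B3) there is a move $m$, supported on $\Omega$, whose restriction to $Q^*$ is the indicator of one cell. Let $n$ be its positive part. Then $n(Q^*)=1$, and the table $n-m$ proves (a). By Eq. 5, every table in the fiber of $n$ is supported on $\Omega$. Eq. 6 then proves (b). Any path from $n$ to $n-m$ changes the count at some step, which gives the assertion about Markov bases. ■

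The same construction limits the equations that can describe a model when zero probabilities are allowed. For quadratic equations and graphical models, compare Geiger, Meek and Sturmfels (2006).

**Corollary 1.** *Under the hypotheses of Theorem 1, there is a probability distribution outside the closure of the model that satisfies every polynomial equation of degree less than $2^j$ holding on the model.*

*Proof.* Let $P$ be proportional to $2$ on $\Omega\cap Q^*$, to $1$ on $\Omega\setminus Q^*$, and to $0$ elsewhere. We homogenize equations using the sum of the probabilities. An equation of degree $d$ is then a linear combination of binomials $p^a-p^b$, where $a$ and $b$ are tables of total $d$ in the same fiber. This follows by substituting the monomial parametrization of the model and collecting terms.

Let $d<2^j$. By Eq. 5, either both $a$ and $b$ are supported on $\Omega$ or neither is. In the first case $a(Q^*)=b(Q^*)$ by Eq. 6, so $P^a=P^b$. In the second case both monomials vanish at $P$.

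The binomial of the move $m$ vanishes on the closure of the model. Its two terms are positive and in the ratio $2:1$ at $P$, so $P$ lies outside that closure. ■

### 3.2 Moves of Exactly the Predicted Degree

Suppose $V\notin\Delta$. Let $s$ be the smallest size of a non-face and $r$ the largest size of a face. Every non-zero row $j\ge1$ satisfies $s-1\le j\le r$, and row $s-1$ is non-zero.

The cases $j\le2$, $j=s-1$ and $j=r$ below are elementary, and we claim no novelty for them; compare Petrović and Stokes (2013). The cases $j=3$ and $j=s$ rest on Lemma 2. Here and in the abstract, the "first two" rows are the consecutive rows $s-1$ and $s$. If row $s$ is zero, this part of the theorem makes no claim about the next non-zero row.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $j\le3$, that $j\le s$, or that $j=r$. Then every Markov basis contains a move of degree exactly $2^j$.*

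*Proof.* In each case we find a hollow simplex on $j+1$ vertices as a minor, or we apply Proposition 1 directly.

(i) *The case $j\le2$.* For $j=1$, take two non-adjacent vertices. For $j=2$, take a shortest cycle of edges that does not bound in $\Delta_W$. It induces a hollow triangle or a chordless cycle. Dividing it into three arcs gives the minor.

(ii) *The case $j=3$.* Among the minors of $\Delta$ with $\widetilde H_2\neq0$, choose $\Gamma$ with the fewest vertices. Suppose that $\Gamma$ has no hollow tetrahedron as a minor.

Let $\{y,v\}$ be any edge of $\Gamma$. Use the notation of Eq. 2 for the pair $(\Gamma-y,\operatorname{lk}_y\Gamma)$, so that $C$ is the link of this edge. The contraction at $v$ is the pair of the minor in which $y$ and $v$ are merged. Its $H_2$ vanishes by minimality. By Lemma 2, some relative $1$-cycle $z$ of $(A\cap B,C)$ has $[v*z]\ne0$.

The relative $1$-cycles are spanned by two kinds of chains:

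- simple cycles through at most one vertex of $C$;
- simple paths that join distinct vertices $a,b$ of $C$ and otherwise avoid $C$.

We may assume that $z$ is of one of these kinds. By minimality, every vertex of $\Gamma$ other than $y$ and $v$ lies on $z$.

If $z$ is a path and $\{a,b\}\notin C$, then the classes $\{y\}$, $\{v\}$, $\{b\}$ and the rest of the path form a hollow tetrahedron. This has been excluded. Hence $C$ has at most one vertex or is a single edge. In particular, $\{y,v\}$ lies in exactly one maximal face.

This holds for every edge, so distinct maximal faces share no edge. Every $2$-cycle therefore splits into cycles inside single simplices, and these bound. This contradicts $\widetilde H_2(\Gamma)\neq0$.

(iii) *The case $4\le j\le s$.* Every set of at most $j-1$ variables is a face. For disjoint sets $\sigma\neq\emptyset$ and $R$, define a pair on $R$ by

$$L=\{\tau:\sigma\cup\tau\in\Delta\},\qquad K=\{\tau:(\sigma\setminus\{c\})\cup\tau\in\Delta\text{ for all }c\in\sigma\}.$$

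By Eq. 1, there is a choice with $|\sigma|=1$ for which $H_{j-|\sigma|}(K,L)\ne0$. Among all choices of $(\sigma,R)$ for which this group is non-zero, take one with $|R|$ smallest. If $R$ is empty, then $\sigma$ is a minimal non-face of size $j+1$, which is the required minor.

Otherwise take $v\in R$. The reduced link and the deletion at $v$ are the pairs belonging to $(\sigma\cup\{v\},R\setminus\{v\})$ and $(\sigma,R\setminus\{v\})$. By minimality and Lemma 2, the contraction has a non-bounding relative cycle $z$ of dimension $j-|\sigma|$. We take all faces of $z$ outside $A\cup B$.

If $z$ were a relative cycle of the deletion, it would not bound there, contrary to minimality. Hence some face $\tau$ of $z$ contains a vertex $a$ with $\tau\setminus\{a\}\in B\setminus A$.

Put $U=\sigma\cup\tau\cup\{v\}$, so that $|U|=j+2$. Since $\tau\notin B$, there is $c\in\sigma$ with $U\setminus\{c\}\notin\Delta$. The conditions $\tau\setminus\{a\}\notin A$, $\tau\setminus\{a\}\in B$ and $\tau\in K$ give, respectively,

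$$U\setminus\{a,v\}\notin\Delta,\qquad U\setminus\{a,c\}\in\Delta,\qquad U\setminus\{v,c\}\in\Delta.\tag{7}$$

The set $T=\{a,v,c\}$ is a face, because $j\ge4$. Let $X$ be the space of vectors that vanish outside $U$ and satisfy $\chi_T=1$. It has dimension $j+1$, and its characters correspond to the pairs $\{S,S\mathbin\triangle T\}$ with $S\subset U$.

A non-face in $U$ omits at most two elements of $U$. So if $S$ and $S\mathbin\triangle T$ are both non-faces, their complements in $U$ partition $T$ into two non-empty parts. By Eq. 7 and the choice of $c$, this happens for exactly one partition, namely $\{a,v\},\{c\}$. Proposition 1 gives a move of degree $2^j$.

(iv) *The case $j=r\ge2$.* Take a non-zero $(r-1)$-cycle $z$ and a face $\sigma$ occurring in it. Write $z=c\sigma+\sum_i z_i$, where $z_i$ collects the faces that meet the $i$-th component of $\Delta_{V\setminus\sigma}$.

Since $\partial z=0$, each $\partial z_i$ is a cycle supported inside $\sigma$, and so is a multiple of $\partial\sigma$. One of these multiples is non-zero. Every proper subset of $\sigma$ then extends to a face meeting the corresponding component, whereas $\sigma$ itself is maximal. That component and the $r$ vertices of $\sigma$ give the minor. ■

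**Corollary 2.** *The conjecture of Petrović and Stokes holds for all rows whenever $r\le4$ or $r\le s+1$.*

## 4 Example

Theorem 1 is sharp for every $j$. Take $j+1$ binary variables and fix all $j$-way marginals. The regularity is $j$, and the only moves are the multiples of the parity character, which has degree $2^j$.

We now describe a model for which hollow simplices do not give the bound. Divide ten binary variables into pairs $P_0,\ldots,P_4$, indexed modulo five. Fix the marginal of every set that contains none of the five sets $P_i\cup P_{i+1}\cup P_{i+2}$. The minimal non-faces have six elements and give moves of degree $32$.

The complements of the non-faces form the Alexander dual $\Gamma$, whose maximal faces are the sets $P_i\cup P_{i+1}$. This complex is homotopy equivalent to a circle. Alexander duality states that $\widetilde H_i(\Delta)\cong\widetilde H^{|V|-i-3}(\Gamma)$ (Björner and Tancer, 2009). Hence $\widetilde H_6(\Delta)\ne0$, and by Theorem 1 every Markov basis contains a move of degree at least $128$.

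To obtain this bound from a hollow simplex we would need at least eight classes. Suppose such classes exist. The complement of every transversal of the classes then lies in $\Gamma$ and has at most two elements. Also, for each class, some transversal of the other classes has its complement outside $\Gamma$. We show that this last requirement fails.

The faces of $\Gamma$ are the cliques of its graph. In this graph any two vertices have a common neighbor, and there is no chordless four-cycle. Not all classes are singletons, since the minimal non-faces have only six elements.

First suppose that a variable $w$ lies in no class. Then there is exactly one class of size two, and the partner $w'$ of $w$ belongs to a class. Adding $w'$ to a face of $\Gamma$ that contains $w$ gives another face. The requirement therefore fails for the class of $w'$.

Now suppose that every variable lies in a class. There are three possibilities.

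- If the only larger class has two elements, the requirement fails for a common neighbor of these elements.
- If there is a class of size three, it is a clique, and the requirement fails for that class.
- If there are two classes of size two, they form a four-cycle. One of them is a chord, and the requirement fails for it.

Hollow simplices thus give degree at most $64$ for this model.

## 5 Conclusions

Decomposable models have regularity at most one, and swaps of two individuals suffice for them. We have shown that each further unit of regularity doubles a lower bound on the size of the swaps, for every hierarchical model. An agency that uses only smaller swaps may be unable to remove a count of one, although the released marginals allow its removal. For the same reason, a Markov chain that uses only those moves is not irreducible on every fiber.

The fibers we construct may have many empty cells, and the theorem makes no claim about typical data. Regularity also gives no upper bound: binary tables with all two-way marginals fixed have regularity two, yet the degree they require grows with the number of variables (Develin and Sullivant, 2003).

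We have not settled the conjecture of Petrović and Stokes in full. For a non-zero row with $\max(3,s)<j<r$, Theorem 1 gives degree at least $2^j$, and it remains open whether degree exactly $2^j$ must occur.
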